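# Minimax Subspace Error of Low Rank Column-wise Sensing in Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for noisy low rank column-wise sensing (LRCS) need order $1/\epsilon^2$ samples to reach subspace error $\epsilon$. We ask whether this is necessary when the noise is not Gaussian. For every log-concave noise density and every rank $r\ge2$, we find the minimax subspace error up to a constant factor, in the regime where the columns can be recovered. A fast gradient algorithm attains it. For quantization noise the error falls like $1/m$ in the number $m$ of measurements per column. In the number $q$ of columns, however, it falls like $1/\sqrt q$ for every log-concave noise. Rank one is an exception: there, quantization noise gives the rate $1/(\sqrt q\log q)$.

## I. Introduction

This paper asks how the noise distribution affects the cost of solving noisy LRCS. Singh and Vaswani [1] measure the noise by its power. They point out that the resulting $1/\epsilon^2$ term can demand more measurements of a column than the column has entries.

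In sketching, a common source of noise is rounding. With subtractive dither, rounding error is exactly uniform, and uniform noise permits a $1/\epsilon$ sample complexity in ordinary regression. How much of this gain survives when every column brings its own unknown coefficients?

### A. Problem Setting

An unknown $n\times q$ matrix $X^*=[x_1^*,\dots,x_q^*]=U^*B^*$ has rank $r$, where $U^*$ is $n\times r$ with orthonormal columns. We observe
$$y_k=A_kx_k^*+v_k,\qquad k\in[q].\tag{1}$$
The $m\times n$ matrices $A_k$ are known, and all their entries are i.i.d. standard Gaussian. The noise entries are independent of these and are i.i.d. with a known log-concave density $f$. This density may be asymmetric or discontinuous.

**Assumption 1 (Conditioning and incoherence).** The nonzero singular values of $X^*$ lie in $[\sigma,\kappa\sigma]$, and $\max_k\|x_k^*\|\le\beta:=\mu\sigma\sqrt{r/q}$.

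This is the assumption of [1], with a factor $\kappa$ absorbed into $\mu$. The noise-to-signal ratio used there is $\mathrm{NSR}=q\sigma_v^2/\sigma^2$, where $\sigma_v^2$ is the noise variance. We replace it using the Hellinger modulus $\omega$ of $f$:
$$h^2(s):=\int\big(\sqrt{f(x-s)}-\sqrt{f(x)}\big)^2dx,\qquad \omega(t):=\max\{s:h^2(s)\le t\},\quad 0<t\le1.\tag{2}$$
Let $D:=r(1+n/q)$ be the number of unknowns per column, and assume $\rho:=D/m\le1$. Define
$$\mathrm{NSR}_f:=\frac{q\,\omega(\rho)^2}{\rho\,\sigma^2},\qquad
\epsilon_*:=\sqrt{\frac{n\,\mathrm{NSR}_f}{mq}}=\frac{\omega(\rho)}{\sigma}\sqrt{\frac nD}=\mu\,\frac{\omega(\rho)}{\beta}\sqrt{\frac n{n+q}}.\tag{3}$$

*1) Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $e_l$ is a coordinate vector. For $n\times r$ orthonormal bases,
$$\mathrm{SD}(U,U'):=\|(I-UU^\top)U'\|=\|UU^\top-U'U'^\top\|.$$
$M_{\mathcal G}$ consists of the columns of $M$ indexed by $\mathcal G$. The $N(0,\tau^2)$ density is $\varphi_\tau$, and $\mathcal I(p):=\int\|\nabla p\|^2/p$ is Fisher information. Hellinger distances are normalized as in (2). The constants $c,C$ change from line to line and depend at most on $\kappa,\mu$. They never depend on the algorithm's parameter $K$.

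We use Prékopa's theorem freely: marginals and convolutions of log-concave functions are log-concave. In particular, if $F_p$ is the distribution function of a log-concave density $p$, then $F_p$ and $1-F_p$ are log-concave.

### B. Contribution

We prove that $\epsilon_*$ is the minimax subspace error for $r\ge2$. The main new step is the lower bound for $q\gg n$. The usual argument reveals $B^*$ and counts parameters, and for uniform noise it gives only order $1/q$. We show that two unknown coefficients per column already smooth any log-concave noise. Each column then carries finite Fisher information about the subspace, and we find its order.

We also give an algorithm that attains $\epsilon_*$ with no logarithmic loss. Finally, we find the different rate that holds at rank one for uniform noise.

| Method | Noise | Squared subspace error |
|---|---|---|
| AltMinGD [5], as stated in [1] | Gaussian | $r^3\,n\,\mathrm{NSR}/(mq)$ |
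| AltGDmin [1] | Gaussian | $r\,n\,\mathrm{NSR}/(mq)$ |
| Spectral [6] | sub-Gaussian, $\mathrm{NSR}\asymp r$ | $n\,\mathrm{NSR}/(mq)$ |
| **Proposed, with matching lower bound** | any log-concave | $n\,\mathrm{NSR}_f/(mq)$ |
| **Special case** | uniform | $(r/m)\,n\,\mathrm{NSR}/(mq)$ |

*Table I. Comparison for $n\approx q$ and constant $\kappa,\mu$. Each result has its own sample size conditions. Logarithmic factors are omitted from the first three rows.*

### C. Related Work

LRCS has been solved by convex relaxation [3] and by AltGDmin [1], [2]. It is also studied as multi-task representation learning [4], [5]. The Gaussian-noise rate is reached, under various conditions and sometimes up to logarithms, in [6]–[8]. Gaussian noise with few samples per task is treated in [9]. These rates see the noise only through its variance or sub-Gaussian norm. The closest lower bound is that of [6], which also randomizes the coefficients but needs Gaussian noise to compute divergences.

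The Hellinger modulus is classical [10]. Compton and Schramm [11] use it for lower bounds in linear regression, and our case $q<n$ is a bound of that type. Matrix denoising with noise of finite Fisher information is treated in [12]. For dense quantized measurements, [13] obtains error inversely proportional to the sample size. These works do not address a subspace shared by many columns that can each be estimated only to fixed accuracy, which is an incidental parameter problem in the sense of Neyman and Scott [14].

Our smoothing effect is related to a result of [15]: a convolution of three densities of bounded variation has finite Fisher information. Our algorithm borrows bounded likelihood-ratio scores from [16], added Gaussian noise from [17], and preconditioning from [18].

## II. Algorithm and Guarantees

Like AltGDmin, the algorithm alternates between $U$ and $B$. It replaces the squared loss by a convex loss whose scale halves in each round. At scale $S$, the derivative of the loss is
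$$\psi_S(x):=\frac{f(x-S)-f(x)}{f(x-S)+f(x)}\quad\text{if } f(x)>0.\tag{4}$$
Set $\psi_S=-1$ to the left of $\{f>0\}$ and $\psi_S=1$ to its right. Log-concavity makes $\psi_S$ nondecreasing. Let $\gamma_S:=\mathbb E[\zeta\,\psi_S(v+S\zeta)]/S$, where $v\sim f$ and $\zeta\sim N(0,1)$ are independent.

Let $K$ be a sufficiently large constant depending on $\kappa,\mu$. The rounds count down from $j=T$ to $j=0$, with
$$\begin{gathered}
T=\Big\lfloor\log_2\frac{K\beta}{\omega(K^9\rho)}\Big\rfloor,\qquad S_j=2^{j-T}K\beta,\\
D_j=D+\log(j+1),\qquad N_j=K^8D_j,\qquad m_j=\lceil N_j/h^2(S_j)\rceil.
\end{gathered}\tag{5}$$
Given an estimate $X$, the back-projection $\mathcal Z_j(X)=[z_1,\dots,z_q]$ uses $m_j$ fresh rows of each $(A_k,y_k)$ and fresh vectors $\zeta_k\sim N(0,I)$. With $\psi_{S_j}$ applied entrywise,
$$\begin{gathered}
R_k=y_k-A_kx_k+S_j\zeta_k,\qquad \xi_k=\psi_{S_j}(R_k)\,\mathbf 1\{\|\psi_{S_j}(R_k)\|^2\le64N_j\},\\
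z_k=x_k+\frac{A_k^\top\xi_k}{m_j\gamma_{S_j}}.
\end{gathered}\tag{6}$$
The map $\mathrm{clip}$ projects each column onto the ball of radius $2\beta$.

**Algorithm 1**

1. **Input:** $(A_k,y_k)_{k\in[q]}$, $f$, $r$, $\beta$, $K$.
2. **Sample-split:** reserve two batches of $m_j$ rows for each $j=0,\dots,T$.
3. **Initialization:** compute two independent copies $Z,Z'$ of $\mathcal Z_T(0)$. Let $U_T$ hold the top $r$ left singular vectors of $Z$. Set $B_T=\mathrm{clip}(U_T^\top Z')$.
4. **For** $j=T-1,\dots,0$:
   - Compute two independent copies $Z,Z'$ of $\mathcal Z_j(U_{j+1}B_{j+1})$.
   - **GD step:** let $U_j$ be the orthonormal QR factor of $ZB_{j+1}^\top$.
   - **Update $B$:** set $B_j=\mathrm{clip}(U_j^\top Z')$.
5. **Output:** $U_0,B_0$.

The matrix $ZB^\top(BB^\top)^{-1}$ is a preconditioned gradient descent (GD) step from $U$, and it has the same span as $ZB^\top$. Given the scalars in (5) and (6), the cost is one truncated SVD plus $O(mnq)$ operations and evaluations of $f$.

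**Corollary 2.1.** *There are $c_1,C_1>0$, depending only on $\kappa,\mu$, with the following property. Put $\Lambda=\log(\beta/\omega(\rho))$ and suppose that*
$$\omega(\rho)\le c_1\beta,\qquad m\ge C_1\Lambda(D+\log\Lambda).\tag{7}$$

1. *For every $X^*$ satisfying Assumption 1, with probability (w.p.) at least $1-e^{-3D}$,*
$$\mathrm{SD}(U_0,U^*)\le C_1\epsilon_*.$$
*On the same event, all but a fraction $e^{-3D}$ of the columns of $U_0B_0-X^*$ have norm at most $C_1\omega(\rho)$.*
2. *Suppose also that $2\le r\le n/2$ and $\kappa,\mu\ge4$. For every estimator $\hat U$, there is an $X^*$ satisfying Assumption 1 for which $\mathrm{SD}(\hat U,U^*)\ge c_1\epsilon_*$ w.p. at least $1/3$.*

Appendix A checks that the schedule (5) is feasible under (7), and derives the corollary from the next three theorems.

Put $\delta_j:=S_j\sqrt{n/D}/(K^2\sigma)$. Call $(U,B)$ *$j$-accurate* if $\mathrm{SD}(U,U^*)\le\delta_j$, all $\|b_k\|\le2\beta$, and, with $X=UB$, some $\mathcal G\subseteq[q]$ satisfies
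$$\max_{k\in\mathcal G}\|x_k-x_k^*\|\le\frac{S_j}{2K},\qquad \|(X-X^*)_{\mathcal G}\|\le\frac\sigma{\sqrt K},\qquad|\mathcal G^c|\le q\sum_{i\ge j}e^{-KD_i}.\tag{8}$$

**Theorem 2.2 (Initialization).** *The pair $(U_T,B_T)$ is $T$-accurate w.p. at least $1-Ce^{-KD_T/4}$.*

**Theorem 2.3 (GD).** *Given a $(j+1)$-accurate pair $(U_{j+1},B_{j+1})$, the pair $(U_j,B_j)$ is $j$-accurate w.p. at least $1-Ce^{-KD_j/4}$.*

**Theorem 2.4 (Lower bound).** *Let $2\le r\le n/2$, $\kappa,\mu\ge4$, $\rho\le1/16$ and $\omega(\rho)\le\beta/(3\mu)$. Every estimator has $\mathrm{SD}(\hat U,U^*)\ge c\,\epsilon_*$ w.p. at least $1/3$ for some $X^*$ satisfying Assumption 1.*

The condition $r\ge2$ cannot be dropped.

**Theorem 2.5 (Rank one).** *Let $r=1$ and let $f$ be uniform on $[-\Delta/2,\Delta/2]$. Fix $n\ge2$, $m\ge4$, $\kappa,\mu\ge4$ and $\beta\ge3\mu\Delta/m$, so that $\sigma=\beta\sqrt q/\mu$. There are $c',C'>0$, independent of $q$, such that the following hold for all large $q$, over the matrices satisfying Assumption 1.*

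1. *Some estimator has $\mathrm{SD}\le C'/(\sqrt q\log q)$ w.p. at least $0.95$ for every $X^*$.*
2. *Every estimator has $\mathrm{SD}\ge c'/(\sqrt q\log q)$ w.p. at least $1/3$ for some $X^*$.*

*1) Discussion:* For Gaussian noise, $\omega(t)\asymp\sigma_v\sqrt t$, so $\mathrm{NSR}_f\asymp\mathrm{NSR}$. The noise term of the sample complexity is $n\,\mathrm{NSR}/\epsilon^2$. This is smaller than that of [1] by a factor $r\log(1/\epsilon)$ and agrees with [6]–[8].

For uniform noise, $\omega(t)=\Delta t/2$, so $\mathrm{NSR}_f=3\rho\,\mathrm{NSR}$. When $q\ge n$, $r\ge2$ and (7) holds, error $\epsilon$ is achievable exactly when
$$m^2q\gtrsim nr\,\mathrm{NSR}/\epsilon^2 .$$
Thus the total count $mq$ no longer determines the error. In the example $\epsilon=n^{-1/2}$, $q\approx n$ raised in [1], the noise requires only $m\gtrsim\sqrt{nr\,\mathrm{NSR}}$.

For any $f$ and $q\ge n$, we have $\epsilon_*\asymp(\omega(r/m)/\beta)\sqrt{n/q}$. The noise distribution therefore sets the dependence on $m$ but has no effect on the dependence on $q$.

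We do not treat unknown $f$, the high-noise regime $\omega(\rho)\gtrsim\beta$, or the sharp rank-one rate for other densities. The dependence on $\kappa,\mu$ is not optimized.

## III. Proof Outline

The upper bound reduces each round to a problem with conditionally Gaussian errors. The lower bound controls the information in one column. Lemmas not proved here are proved in Appendices B and C. Theorem 2.5 is proved in Appendix D.

### A. Proof outline for GD step Theorem 2.3

Fix round $j$ and condition on the earlier rounds. The input is $X=0$ if $j=T$. Otherwise it is $X=UB$ with $(U,B)$ being $(j+1)$-accurate. In both cases some set $\mathcal G$ (all of $[q]$ if $j=T$) satisfies
$$\begin{gathered}
\max_{k\in\mathcal G}\|x_k-x_k^*\|\le S_j/K,\qquad\|(X-X^*)_{\mathcal G}\|\le\kappa\sigma,\\
|\mathcal G^c|\le q\sum_{i>j}e^{-KD_i}\le qe^{-KD_j/2}.
\end{gathered}\tag{9}$$
The first lemma extends the Gaussian conditioning used for initialization in [1].

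**Lemma 3.1.** *Let $d_k=x_k^*-x_k$ and $\tau_k^2=S_j^2+\|d_k\|^2$. Then*
$$\mathcal Z_j(X)=X^*+(X-X^*)(I-W)+E,\qquad W=\mathrm{diag}(w_k),\tag{10}$$
*where the following hold.*

1. *Some $\sigma$-field $\mathcal F$ determines $W$ and numbers $\nu_k\le\nu:=CS_j/\sqrt{N_j}$. Given $\mathcal F$, the columns $E_k$ are independent with laws $N(0,\nu_k^2(I-d_kd_k^\top/\tau_k^2))$.*
2. *$\mathbb Ew_k^2\le C$, whatever $d_k$ is.*
3. *If $\|d_k\|\le S_j/K$, then $|w_k-1|\le C/K$ w.p. at least $1-e^{-3KD_j}$.*

For fixed $M_1\in\mathbb R^{a\times n}$ and $M_2\in\mathbb R^{q\times b}$, item 1 and the standard epsilon-net argument [20] give
$$\|M_1EM_2\|\le C\nu\|M_1\|\|M_2\|\sqrt{a+b+x}\quad\text{w.p. at least }1-e^{-x}.\tag{11}$$
Since $r\le D\le\min(D_j,2n)$, $(n+q)/D=q/r$ and $S_j\le K\beta$, we also have
$$\begin{gathered}
\nu\sqrt{n+KD_j}\le CK^{-3/2}\sigma\delta_j,\qquad \nu\sqrt{n+q+KD_j}\le CK^{-5/2}\sigma,\\
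\nu\sqrt{r+KD_j}\le CK^{-7/2}S_j,\qquad \delta_j\le\mu/K,\qquad\beta\delta_j\le\mu S_j/K^2.
\end{gathered}\tag{12}$$

*1) Analyzing the update of $B$:*

**Lemma 3.2.** *Assume (9) and fix $U^+$ with $\mathrm{SD}(U^+,U^*)\le\delta_j$. Then $(U^+,\mathrm{clip}(U^{+\top}\mathcal Z_j(X)))$ is $j$-accurate w.p. at least $1-Ce^{-KD_j}$.*

*Proof.* Put $P=U^+U^{+\top}$. Before clipping, the error in column $k$ is
$$-(I-P)x_k^*+(1-w_k)P(x_k-x_k^*)+PE_k.$$
Let $\mathcal G^+$ contain those $k\in\mathcal G$ with $|w_k-1|\le C/K$ and $\|PE_k\|\le S_j/K^2$. By Lemma 3.1, (11) and (12), each $k\in\mathcal G$ is dropped w.p. at most $2e^{-3KD_j}$. By Markov's inequality, at most $qe^{-KD_j}$ columns are dropped, except w.p. $2e^{-2KD_j}$.

On $\mathcal G^+$ the column error is at most $CS_j/K^2\le S_j/(2K)\le\beta$. Hence these columns are not clipped. By (11) and (12), except w.p. $e^{-KD_j}$, their error matrix has norm at most
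$$\delta_j\kappa\sigma+(C/K)\kappa\sigma+\|U^{+\top}E\|\le C\sigma/K\le\sigma/\sqrt K.\qquad\blacksquare$$

*2) Analyzing the GD step for $U$:* Dropped columns still enter the gradient. The next lemma shows that they have little effect. It avoids a union bound over columns, and hence a $\log q$ factor.

**Lemma 3.3.** *Assume (9) and let $\mathcal H=\{k\in\mathcal G:|w_k-1|\le C/K\}$. Then w.p. at least $1-Ce^{-KD_j/4}$,*
$$\beta^2\sum_{k\notin\mathcal H}(1+|w_k|)\le C\sigma^2/K.$$

*Proof.* By Lemma 3.1 and Cauchy–Schwarz, the sum has mean at most $C|\mathcal G^c|+Cqe^{-3KD_j/2}\le Cqe^{-KD_j/2}$. By Markov's inequality, with the stated probability it is at most $qe^{-KD_j/4}\le4q/(Kr)$. $\blacksquare$

*3) Proof of Theorem 2.3:* Every column of $X-X^*$ has norm at most $3\beta$. Hence (8) and (9) give
$$\|X-X^*\|\le\sigma/\sqrt K+3\beta|\mathcal G^c|^{1/2}\le C\sigma/\sqrt K.$$
Thus $\sigma_r(B)\ge0.9\sigma$ and $\|B\|\le2\kappa\sigma$. Splitting the columns into $\mathcal H$ and $\mathcal H^c$ and using Lemma 3.3, we get
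$$\|B(I-W)B^\top\|+\|(X-X^*)(I-W)B^\top\|\le C\sigma^2/K.$$
By (11) and (12), $\|EB^\top\|\le C\sigma^2\delta_j/K$ except w.p. $e^{-KD_j}$. Therefore, by (10),
$$\sigma_r(ZB^\top)\ge\sigma_r(UBB^\top)-C\sigma^2/\sqrt K\ge\sigma^2/2.$$
With $P_\perp=I-U^*U^{*\top}$, (10) also gives
$$P_\perp ZB^\top=P_\perp U\,B(I-W)B^\top+P_\perp EB^\top.$$
Since $\delta_{j+1}=2\delta_j$,
$$\mathrm{SD}(U_j,U^*)\le\frac{\|P_\perp ZB^\top\|}{\sigma_r(ZB^\top)}\le\frac{C(\delta_{j+1}+\delta_j)}K\le\delta_j.$$
Now apply Lemma 3.2 to the independent copy $Z'$. $\blacksquare$

### B. Proof of Initialization Theorem 2.2

Wedin's theorem would lose a factor $\sqrt{q/n}$, so we use a one-sided perturbation argument as in [19].

Here $Z=X^*W+E$. By (11) and (12), $\|E\|\le\sigma/K$ except w.p. $e^{-KD_T}$. On the event of Lemma 3.3,
$$\sigma_r(X^*W)^2\ge(1-C/K)^2(\sigma^2-\beta^2|\mathcal H^c|)\ge0.9\sigma^2.$$
Hence $\sigma_r(Z)\ge\sigma/2$.

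Put $Z_2=P_\perp Z=P_\perp E$ and $Z_1=Z-Z_2$. Since every $d_k$ lies in the span of $U^*$, Lemma 3.1 shows that $Z_1$ and $Z_2$ are independent given $\mathcal F$. Choose a $q\times r$ orthonormal matrix $V$, depending only on $Z_1$, with $Z_1=Z_1VV^\top$. Then (11) and (12) give $\|Z_2V\|\le\sigma\delta_T/K$ except w.p. $e^{-KD_T}$.

Write $U=U_T$ and $ZZ^\top U=U\Sigma^2$, where $\Sigma$ holds the top $r$ singular values. Then
$$P_\perp U=Z_2VV^\top Z_1^\top U\Sigma^{-2}+Z_2Z_2^\top P_\perp U\Sigma^{-2}.$$
The last term has norm at most $\|P_\perp U\|/2$. Also,
$$\|Z_1^\top U\Sigma^{-2}\|\le\|Z^\top U\Sigma^{-2}\|+\|Z_2\|\|\Sigma^{-2}\|\le4/\sigma.$$
So $\|P_\perp U\|\le8\delta_T/K\le\delta_T$. Lemma 3.2 completes the proof. $\blacksquare$

### C. Proof outline for lower bound Theorem 2.4

For a log-concave density $\ell$ on $\mathbb R$, define
$$\lambda_\ell^-=\frac{F_\ell}{\ell},\qquad\lambda_\ell^+=\frac{1-F_\ell}{\ell},\qquad\Phi(\ell)=\sum_\pm\int_{\ell>0}\frac{\ell}{\lambda_\ell^\pm}.$$
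The first lemma says that $\Phi(\ell)$ controls how well $\ell$ smooths the noise.

**Lemma 3.4 (Smoothing).** *If $f*\ell$ is smooth and positive, then*
$$\mathcal I(f*\ell)\le64\sum_\pm\int_{\ell>0}\frac{h^2(\lambda_\ell^\pm)}{(\lambda_\ell^\pm)^2}\,\ell.\tag{13}$$
*In particular, if $h^2(s)\le t\le1$, then $\mathcal I(f*\ell)\le Cts^{-2}(1+s\Phi(\ell))$.*

A density with a jump has $\Phi=\infty$. In dimension two or more, a random projection removes this problem.

**Lemma 3.5 (Random projection).** *Let $r\ge2$, and let $b$ have a log-concave density $\pi$ on $\mathbb R^r$. For fixed $g\ne0$, let $\ell_g$ be the density of $g^\top b$. Then*
$$\mathbb E_{g\sim N(0,I_r)}\Phi(\ell_g)\le Cr^{-1/2}\int\pi^{1+1/r}.$$

**Lemma 3.6 (Reference density).** *If $h^2(s)\le t\le1/16$, there is a density $Q$ such that, for all $0\le s'\le s$,*
$$\mathbb E_{\zeta\sim N(0,1)}\int\frac{f(y-s'\zeta)^2}{Q(y)}\,dy\le1+Ct.$$

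Together these bound the information in one column.

**Lemma 3.7.** *Let $r\ge2$, $h^2(s)\le t\le1/16$ and $mt\le2r$. Let $f$ be a log-concave density convolved with a Gaussian. Let $\pi$ be a log-concave density on a ball $\mathcal B\subset\mathbb R^r$ of radius $s$, with $\pi\le2/\mathrm{vol}(\mathcal B)$. For an $m\times r$ standard Gaussian matrix $G$, let $p_G$ be the density of $y=Gb+v$ given $G$, where $b\sim\pi$. Then*
$$\mathbb E\,\mathcal I(p_G)\le Cmt/s^2.$$

*Proof.* We may center $\mathcal B$ at zero. Let $\pi'$ be the posterior density of $b$ given $(g_i,y_i)_{i<m}$, where $g_i^\top$ are the rows of $G$. It is log-concave and independent of $g_m$.

Given $G$ and $(y_i)_{i<m}$, the density of $y_m$ is $f*\ell$, where $\ell$ is the density of $g_m^\top b$ under $\pi'$. The rows are exchangeable, so
$$\mathbb E\,\mathcal I(p_G)=m\,\mathbb E\,\mathcal I(f*\ell).\tag{14}$$
By Lemmas 3.4 and 3.5, it suffices to show that $\mathbb E\int\pi'^{\,1+1/r}=\mathbb E\,\pi'(b)^{1/r}\le C\sqrt r/s$.

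Write $\pi'(b)=\pi(b)\mathsf f/\mathsf p$, where $\mathsf f=\prod_{i<m}f(y_i-g_i^\top b)$ and $\mathsf p$ is its average over the prior. Put $\mathsf Q=\prod_{i<m}Q(y_i)$. Cauchy–Schwarz and Lemma 3.6 give
$$\mathbb E(\mathsf f/\mathsf p)^{1/2}\le\big(\mathbb E[\mathsf f/\mathsf Q]\;\mathbb E[\mathsf Q/\mathsf p]\big)^{1/2}\le(1+Ct)^{m/2}\le e^{Cr}.$$
As $1/r\le1/2$, Jensen's inequality yields $\mathbb E(\mathsf f/\mathsf p)^{1/r}\le C$. Finally, $\pi^{1/r}\le C\sqrt r/s$ by the formula for the volume of a ball. $\blacksquare$

*1) Proof of Theorem 2.4:* Put $s=\omega(\rho)$. Split $[q]$ into $r$ groups of sizes $q_l\in[q/(2r),2q/r]$, and put $\beta_l=2\sigma/\sqrt{q_l}$. The matrix whose columns in group $l$ equal $\beta_le_l$ has $r$ singular values equal to $2\sigma$.

We have $s\le\beta_1/4$. Moving each column of group 1 by at most $s$ changes the matrix by at most $\sigma/2$ in norm, and keeps all column norms below $4\sigma\sqrt{r/q}$. Every matrix used below has rank $r$ and is a rotation of such a perturbation. So it satisfies Assumption 1.

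*Case $q\ge n$.* Let $a=c\epsilon_*/\sqrt n$. Draw $\theta$ uniformly from $\{\pm a\}^{n-r}$, placed in the last $n-r$ coordinates. By (3), $\|\theta\|\le1/3$. Set
$$u_\theta=\sqrt{1-\|\theta\|^2}\,e_1+\theta,\qquad U^*=[u_\theta,e_2,\dots,e_r].$$
In group 1, draw the $b_k^*$ independently from the uniform density $\pi_0$ on the ball of radius $s$ about $\beta_1e_1\in\mathbb R^r$. In group $l>1$, set $b_k^*=\beta_le_l$. Only the data of group 1 depend on $\theta$.

For now, replace $f$ by $f*\varphi_\tau$, which does not increase $h$. If $\theta,\theta'$ differ in one sign, join $u_\theta$ to $u_{\theta'}$ by a unit-speed great circle arc $u(\alpha)$ of length at most $4a$. Its tangent $\dot u$ is orthogonal to every column of $U(\alpha)=[u(\alpha),e_2,\dots,e_r]$. Hence, for one column of group 1, $A\dot u$ is standard Gaussian and independent of $G=AU(\alpha)$.

Let $p$ be the density of this column's measurements given $A$. Define the tilted prior $\pi(b)=\pi_0(b)\,e_1^\top b/\beta_1$. It is a log-concave density with $\pi\le2\pi_0$. With $p_G$ as in Lemma 3.7, differentiation under the integral gives
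$$\partial_\alpha p=-\beta_1(A\dot u)^\top\nabla p_G,\qquad p_G\le2p.$$
Since $m\rho=D\le2r$, Lemma 3.7 applies with $t=\rho$, and
$$\mathbb E\int\frac{(\partial_\alpha p)^2}p\le2\beta_1^2\,\mathbb E\,\mathcal I(p_G)\le\frac{C\beta_1^2D}{s^2}.\tag{15}$$

Integrate $\partial_\alpha\sqrt p$ along the arc and sum over the $q_1$ independent columns. The squared Hellinger distance between the data laws under $\theta$ and $\theta'$ is then at most
$$Ca^2\sigma^2D/s^2=Ca^2n/\epsilon_*^2\le0.01$$
for small $c$. The laws converge in total variation as $\tau\to0$, so the bound holds for $f$ itself. Their total variation distance is therefore at most $0.1$.

We finish with Assouad's argument. Estimate the signs of $\theta$ by those of the corresponding entries of $\hat U\hat U^\top e_1$. Each is wrong w.p. at least $0.45$. Hence at least a tenth of them are wrong w.p. at least $0.35/0.9>1/3$. On this event,
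$$\mathrm{SD}(\hat U,U^*)\ge\big\|\hat U\hat U^\top e_1-\sqrt{1-\|\theta\|^2}\,u_\theta\big\|\ge ca\sqrt{n-r}\ge c\epsilon_*.$$
This holds on average over the prior, so it holds for some $X^*$.

*Case $q<n$.* Draw $\theta$ uniformly from the ball of radius $s$ in the last $n-r$ coordinates. Give every column of group 1 the value $x=\beta_1e_1+\theta$. After subtracting the known part, we have $mq_1$ observations $a_i^\top\theta+v_i$, and $mq_1\rho\le4n$.

Compare this with the law under which these observations are i.i.d. from $Q$, independently of $\theta$ and the $a_i$. By Lemma 3.6, the likelihood ratio has second moment at most $e^{Cn}$.

We have $U^*U^{*\top}e_1=\beta_1x/\|x\|^2$. So the subspaces for $\theta,\theta'$ are at distance at least
$$\frac{\beta_1\|x-x'\|}{\|x\|\|x'\|}\ge\frac{\|\theta-\theta'\|}{2\beta_1}.$$
For fixed $\hat U$, the set of $\theta$ with $\mathrm{SD}\le\eta s/\beta_1$ thus has diameter at most $4\eta s$. Its prior mass is at most $(4\eta)^{n/2}$ when $\eta\le1/4$. By Cauchy–Schwarz, the event $\mathrm{SD}\le\eta s/\beta_1$ has true probability at most $e^{Cn/2}(4\eta)^{n/4}$. This is below $1/2$ for a small constant $\eta$. Finally, $s/\beta_1\ge c\epsilon_*$. $\blacksquare$

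## References

[1] A. P. Singh and N. Vaswani, "Noisy low rank column-wise sensing," arXiv:2409.08384.

[2] S. Nayer and N. Vaswani, "Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections," *IEEE Trans. Inf. Theory*, 2023.

[3] R. S. Srinivasa, K. Lee, M. Junge, and J. Romberg, "Decentralized sketching of low rank matrices," *NeurIPS*, 2019.

[4] N. Tripuraneni, C. Jin, and M. I. Jordan, "Provable meta-learning of linear representations," *ICML*, 2021.

[5] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, "Statistically and computationally efficient linear meta-representation learning," *NeurIPS*, 2021.

[6] X. Niu, L. Su, J. Xu, and P. Yang, "Learning with shared representations: Statistical rates and efficient algorithms," arXiv:2409.04919.

[7] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713.

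[8] S. Ding, F. Du, and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473.

[9] "Finite-resolution information in Gaussian covariance sketches," arXiv:2612.16060.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[11] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

[12] A. Montanari, F. Ruan, and J. Yan, "Adapting to unknown noise distribution in matrix denoising," arXiv:1810.02954.

[13] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[14] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, 1948.

[15] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," *Probab. Theory Related Fields*, 2014.

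[16] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, 2017.

[17] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," *NeurIPS*, 2022.

[18] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *J. Mach. Learn. Res.*, 2021.

[19] T. T. Cai and A. Zhang, "Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics," *Ann. Statist.*, 2018.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[22] A. K. H. Kim and R. J. Samworth, "Global rates of convergence in log-concave density estimation," *Ann. Statist.*, 2016.

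[23] Y. Chikuse, "The matrix angular central Gaussian distribution," *J. Multivariate Anal.*, 1990.

## Appendix A. Proof of Corollary 2.1

**Fact A.1.** *The function $h$ is even, continuous, and nondecreasing on $[0,\infty)$. For $s>0$ and $\lambda\ge1$:*

1. *$h(a)\le(1+|a|/s)h(s)$.*
2. *$h^{-2}(\lambda s)\le\frac12+\lambda^{-1}h^{-2}(s)$.*
3. *If $h^2(s)\le t\le1$, then $h^2(a)/a^2\le4ts^{-2}(1+s/a)$ for all $a>0$.*
4. *If $\lambda t\le1$, then $\omega(\lambda t)\le2\lambda\omega(t)$.*

*Proof.* Continuity follows from continuity of translation in $L^2$. The function $\varrho(s)=1-h^2(s)/2=\int\sqrt{f(x)f(x-s)}\,dx$ is even and log-concave, with $\varrho(0)=1$. This gives monotonicity, and the triangle inequality then gives item 1.

Log-concavity also gives
$$\varrho(\lambda s)\le\varrho(s)^\lambda\le\big(1+\lambda h^2(s)/2\big)^{-1},$$
which is item 2. If $h^2(s)\le t\le1$ and $0<a\le s$, item 2 yields $h^2(a)\le2ta/s$. This proves item 4 and, with item 1 for $a>s$, item 3. $\blacksquare$

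Fix $K$, then take $c_1$ small and $C_1$ large. By (7), $K^9\rho\le1$. Item 4 gives $1\le T\le\log_2K+2\Lambda$ and
$$\omega(K^9\rho)\le S_0\le4K^9\omega(\rho).$$
Item 2 gives $m_j\le N_j+2^{-j}N_j/(K^9\rho)$. Since $\sum_j2^{-j}D_j\le4D$, the number of rows used is
$$2\sum_{j=0}^Tm_j\le2(T+1)K^8\big(D+\log(T+1)\big)+8m/K\le m.$$

By Theorems 2.2 and 2.3, $(U_0,B_0)$ is $0$-accurate except w.p. $\sum_jCe^{-KD_j/4}\le e^{-3D}$. We have $\delta_0\le4K^7\epsilon_*$, and (8) gives the claim about columns. Part 2 follows from Theorem 2.4. $\blacksquare$

## Appendix B. Proof of the GD Lemma

We prove Lemma 3.1. The columns use independent data, so we treat one column and drop the indices. Write $m'=m_j$ and $H=h^2(S)$, so that $N\le m'H\le2N$. Put $f_a=f(\cdot-a)$ and $M(a)=\int\psi f_a$.

**Bounding the score.** We have
$$M(S)-M(0)=\int\psi^2(f_S+f)=\int\frac{(f_S-f)^2}{f_S+f}\in[H,2H].$$
Since $|\psi|\le1$, it follows that $\|\psi\sqrt{f_a}\|_{L^2}\le\sqrt{2H}+h(a)$. Fact A.1 and Cauchy–Schwarz give
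$$\int\psi^2f_a\le H(12+2a^2/S^2),\qquad|M(a)-M(0)|\le CH(1+a^2/S^2).\tag{16}$$
For $\zeta\sim N(0,1)$, let
$$\gamma(\tau)=\frac{\mathbb E[\zeta M(\tau\zeta)]}\tau=\int(M(a)-M(0))\frac a{\tau^2}\varphi_\tau(a)\,da=\int\varphi_\tau\,dM.$$
As $M$ is nondecreasing, $\gamma_S=\gamma(S)\ge\varphi_S(S)H\ge cH/S$. Differentiating the first integral and using (16) gives $|\gamma'(\tau)|\le CH/S^2$ on $[S,2S]$. Therefore
$$m'\gamma_S\ge cN/S,\qquad|\gamma(\tau)/\gamma_S-1|\le C(\tau/S-1)\quad(S\le\tau\le2S).\tag{17}$$

**Item 1.** The vector $g=(Ad+S\zeta)/\tau$, with $\zeta$ now the vector in (6), is standard Gaussian, and $R=v+\tau g$. The matrix $\tilde A=A-gd^\top/\tau$ is independent of $(g,v)$. Its rows are i.i.d. $N(0,I-dd^\top/\tau^2)$. Hence
$$z=x+wd+\frac{\tilde A^\top\xi}{m'\gamma_S},\qquad w=\frac{g^\top\xi}{m'\gamma_S\tau}.$$
Let $\mathcal F$ be generated by all the pairs $(g,v)$. Then $\nu_k=\|\xi\|/(m'\gamma_S)\le CS/\sqrt N$.

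**Item 2.** Given $R$, the $g_i$ are independent, with densities proportional to $\varphi_1(x)f(R_i-\tau x)$. A density proportional to $\varphi_1$ times a log-concave function has variance at most one [21]. The conditional mean is $\bar g_i=-\tau(\log(f*\varphi_\tau))'(R_i)$. Thus
$$\mathbb E\bar g_i^2=\tau^2\,\mathcal I(f*\varphi_\tau)\le CH\tau^2/S^2.$$
For $H\le1$ this follows from Lemma 3.4, since $\Phi(\varphi_\tau)=C/\tau\le C/S$. For $H>1$ it follows from $\mathbb E\bar g_i^2\le1$. Consequently,
$$\mathbb E(g^\top\xi)^2\le64N(1+\mathbb E\|\bar g\|^2)\le CN^2\tau^2/S^2.$$
Now (17) gives $\mathbb Ew^2\le C$.

**Item 3.** Here $\tau^2\le(1+K^{-2})S^2$, so (16) gives $\mathbb E\|\psi(R)\|^2\le32N$. By Chernoff's bound, truncation occurs w.p. at most $e^{-cN}$. For integers $p\ge2$, (16) also gives
$$\mathbb E|g_i\psi(R_i)|^p\le CH\,\mathbb E\big[|g_i|^p(1+g_i^2)\big]\le HC^pp!.$$
By Bernstein's inequality, $|g^\top\psi(R)-m'\tau\gamma(\tau)|\le N/K$ except w.p. $2e^{-cN/K^2}$. With (17), we get $|w-1|\le C/K$ except w.p. $3e^{-cK^6D_j}\le e^{-3KD_j}$. $\blacksquare$

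## Appendix C. Proofs of the Lower Bound Lemmas

**Proof of Lemma 3.4.** Let $V\sim f$. We first show that, for $a>0$,
$$\mathbb E(\lambda_f^\pm(V)+a)^{-2}\le16h^2(a)/a^2.\tag{18}$$
By reflection, it suffices to treat $\lambda=\lambda_f^-$. Concavity of $\log F_f$ gives $F_f(x-a)/F_f(x)\le e^{-a/\lambda(x)}$. Put $\chi=(1-f_a/f)_+$ on $\{f>0\}$. Then
$$\frac a{\lambda(x)+a}\le1-\frac{F_f(x-a)}{F_f(x)}\le\frac1{F_f(x)}\int_{-\infty}^x\chi f.$$
Hardy's inequality says that the averaging operator $\phi\mapsto y^{-1}\int_0^y\phi$ has norm at most 2 on $L^2(0,1)$. In the variable $y=F_f(x)$, it bounds the mean square of the right side by $4\int\chi^2f$. Since $\chi\le2|1-\sqrt{f_a/f}|$, this is at most $16h^2(a)$. This proves (18).

Now let $V'\sim\ell$ be independent of $V$, and let $Y=V+V'$ have density $p$. Log-concavity of $F_p$ and $1-F_p$ gives $-1/\lambda_p^+\le p'/p\le1/\lambda_p^-$. Hence
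$$\mathcal I(p)\le\sum_\pm\mathbb E\,\lambda_p^\pm(Y)^{-2}.$$
Moreover,
$$\mathbb E[\lambda_f^-(V)\mid Y=y]=\frac1{p(y)}\int_{f>0}F_f(x)\ell(y-x)\,dx\le\lambda_p^-(y).$$
The same bound holds for $\lambda_\ell^-(V')$, and likewise with the plus sign. Averaging the two bounds and using Jensen's inequality,
$$\mathbb E\,\lambda_p^\pm(Y)^{-2}\le4\,\mathbb E\big(\lambda_f^\pm(V)+\lambda_\ell^\pm(V')\big)^{-2}.$$
Condition on $V'$ and apply (18) to get (13). Fact A.1(3) gives the second claim. $\blacksquare$

**Proof of Lemma 3.5.** *Step 1: $r=2$, mean zero, identity covariance.* Every such log-concave density satisfies $\pi(x)\le Ce^{-c\|x\|}$ with absolute constants [22]. In particular, $\ell_\theta\le C$ for unit vectors $\theta$.

Since $\pi$ is unimodal on every line, this envelope gives $\|\pi(\cdot+z)-\pi\|_{L^1}\le C\|z\|$. Hence also $\|\pi(\cdot+z)-\pi\|_{L^2}^2\le C\|z\|$. Plancherel's identity with $z=e_1/R$ and $z=e_2/R$ yields
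$$\int_{R\le\|\xi\|\le2R}|\hat\pi(\xi)|^2\,d\xi\le C/R.$$
By Cauchy–Schwarz, this annulus contributes at most $CR^{-1/4}$ to $\int|\hat\pi(\xi)|\|\xi\|^{-3/4}d\xi$. Summing over dyadic $R\ge1$, and using $|\hat\pi|\le1$ on the unit disc, shows that this integral is at most $C$. In polar coordinates,
$$L_\theta:=1+\int_{\mathbb R}|\hat\pi(t\theta)||t|^{1/4}dt\quad\text{satisfies}\quad\int_{\mathbb S^1}L_\theta\,d\theta\le C.$$

When $L_\theta<\infty$, Fourier inversion gives $|\ell_\theta(x)-\ell_\theta(x')|\le L_\theta|x-x'|^{1/4}$. Integrate the resulting lower bound on $\ell_\theta(x')$ over an interval of length $(\ell_\theta(x)/L_\theta)^4$ on either side of $x$. This gives
$$\min(F_{\ell_\theta},1-F_{\ell_\theta})\ge\ell_\theta^5/(5L_\theta^4).$$
Therefore
$$\Phi(\ell_\theta)\le2\int_0^1\min\{C,(5L_\theta^4y)^{1/5}\}\frac{dy}y\le C(1+\log L_\theta),$$
and so $\int_{\mathbb S^1}\Phi(\ell_\theta)^2d\theta\le C$.

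*Step 2: $r=2$, covariance $\Sigma$.* Translating $b$ does not change $\Phi$, and $\Phi(\ell_{a\theta})=\Phi(\ell_\theta)/a$ for $a>0$. Thus $\frac12\int\Phi(\ell_\theta)^2d\theta$ is the area of $\{g:\Phi(\ell_g)\ge1\}$. This set is the image under $\Sigma^{-1/2}$ of the corresponding set for $\Sigma^{-1/2}b$. Step 1 and Cauchy–Schwarz give
$$\int_{\mathbb S^1}\Phi(\ell_\theta)\,d\theta\le C(\det\Sigma)^{-1/4}.$$

*Step 3: general $r$.* Let $\Sigma$ be the covariance of $b$. Write $g=\Gamma\theta$, where $\Gamma$ is $r\times2$ standard Gaussian and $\theta$ is independent and uniform on the circle. Step 2 applied to $\Gamma^\top b$ gives
$$\mathbb E\,\Phi(\ell_g)\le C\,\mathbb E\det(\Gamma^\top\Sigma\Gamma)^{-1/4}=C\,\mathbb E\det(\Gamma^\top\Gamma)^{-1/4}\;\mathbb E\det(O^\top\Sigma O)^{-1/4}.$$
Here $O$ is the orthonormal polar factor of $\Gamma$, which is uniform and independent of $\Gamma^\top\Gamma$.

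The variable $\det(\Gamma^\top\Gamma)$ is a product of independent $\chi_r^2$ and $\chi_{r-1}^2$ variables. So the first expectation is at most $C/\sqrt r$. The normalization of the matrix angular Gaussian density [23] states that $\mathbb E\det(O^\top\Sigma O)^{-r/2}=1/\det\Sigma$. By Jensen's inequality, the second expectation is at most $(\det\Sigma)^{-1/(2r)}$.

Finally, the Gaussian maximizes entropy for a given covariance. With Jensen's inequality once more,
$$(\det\Sigma)^{-1/(2r)}\le C\exp\Big(\frac1r\int\pi\log\pi\Big)\le C\int\pi^{1+1/r}.\qquad\blacksquare$$

**Proof of Lemma 3.6.** Suppose that both $f(x-s)$ and $f(x+s)$ were below $f(x)/4$. Log-concavity would give $f(z+s)\le f(z)/4$ for $z\ge x$, and $f(z-s)\le f(z)/4$ for $z\le x$. Then $2h^2(s)\ge1/4$, a contradiction. So for every $x$, we have $f\ge f(x)/4$ on $[x-s,x]$ or on $[x,x+s]$.

Take $Q=f*k$ with $k(a)=e^{-|a|/s}/(2s)$. The preceding property gives $f_a\le Ce^{|a|/s}Q$. Convexity of squared Hellinger distance and Fact A.1(1) give
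$$\begin{aligned}
\int\frac{f_a^2}Q-1=\int\frac{(f_a-Q)^2}Q&\le Ce^{|a|/s}\int\big(\sqrt{f_a}-\sqrt Q\big)^2\\
&\le Ce^{|a|/s}\int h^2(a-a')k(a')\,da'\le Cte^{|a|/s}(1+a^2/s^2).
\end{aligned}$$
Now average over $a=s'\zeta$. $\blacksquare$

## Appendix D. Proof of the Rank-One Result

Rescale so that $\Delta=2$. In this appendix, constants may depend on all the quantities fixed in Theorem 2.5.

**Upper bound.** We use four rows $(a_{ki},y_{ki})$ of each column. The matrix
$$\frac1{2q}\sum_ky_{k4}^2(a_{k4}a_{k4}^\top-I)$$
has mean $\lambda^*u^*u^{*\top}$, where $u^*=U^*$ and $\lambda^*=\|X^*\|^2/q\in[c,C]$. Its mean squared deviation is $O(1/q)$. By Chebyshev's inequality and eigenvector perturbation, w.p. at least $0.99$ its top eigenpair $(\lambda,u)$ satisfies
$$|\lambda-\lambda^*|+\|u-u^*\|\le C/\sqrt q$$
for a suitable sign of $u^*$. Condition on such a pair.

Rows 1 and 2 can be combined to cancel the unknown coefficient. Drop the index $k$, and let $(t_1,t_2)$ be the unit vector in the direction of $(a_2^\top u,-a_1^\top u)$. It is uniform on the circle. The vector $\tilde a=t_1a_1+t_2a_2$ is $N(0,I-uu^\top)$ and independent of it. Put $d=(I-uu^\top)x^*$, so that $\|d\|\le C/\sqrt q$. Then
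$$Y:=t_1y_1+t_2y_2+|t_1|+|t_2|=\tilde a^\top d+V,$$
where $V=t_1v_1+t_2v_2+|t_1|+|t_2|$. Given $(t_1,t_2)$, the density of $V$ equals $x/(4|t_1t_2|)$ on $[0,2t_0]$, where $t_0=\min(|t_1|,|t_2|)$.

Let $\nu=q^{-1/4}$, and define
$$\chi(x)=\frac{\mathbf 1\{\nu\le x\le t_0\}}x,\qquad J=\frac{\log_+(t_0/\nu)}{4|t_1t_2|}.$$
For $|z|\le\nu$, direct integration over $V$ gives
$$\mathbb E_V\chi(V+z)=\mathbb E_V\chi(V)-Jz,\qquad\mathbb E_V\chi(V+z)^2\le2J.$$
Also,
$$\bar J:=\mathbb EJ\asymp\int_\nu^{1/\sqrt2}\frac{\log(x/\nu)}x\,dx\asymp\log^2q.$$
The event $|\tilde a^\top d|>\nu$ has probability at most $2e^{-c\sqrt q}$, while $\chi$ and $J$ are bounded by powers of $q$. Hence
$$\mathbb E[\tilde a\chi(Y)]=-\bar Jd+O(q^{-2}),\qquad\mathbb E\|\tilde a\chi(Y)\|^2\le C\bar J.$$

Row 3 supplies the independent weight $\hat b_k=y_{k3}a_{k3}^\top u$. It has mean $u^\top x_k^*$ and bounded second moment. Set
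$$\hat u=u-\frac1{q\lambda\bar J}\sum_k\hat b_k\,\tilde a_k\,\chi_k(Y_k).$$
Then
$$\mathbb E\hat u=u+\frac{\lambda^*}\lambda(u^\top u^*)(I-uu^\top)u^*+O(q^{-2})=u^*+O(1/q),$$
and $\mathbb E\|\hat u-\mathbb E\hat u\|^2\le C/(q\bar J)$. Chebyshev's inequality proves the claim for $\hat u/\|\hat u\|$.

**Lower bound.** Use the construction from the case $q\ge n$ of Theorem 2.4. Here $s\in[1/m,2/m]$. We need a replacement for Lemma 3.7.

Take the noise $f*\varphi_\tau$ with $\tau\le e^{-2}$, and let $h_\tau$ be its function (2). Since $h^2(x)\le x$, (13) gives $\mathcal I(f*\varphi_\tau)\le C/\tau$. We also have $h_\tau\le h$ and $h_\tau^2(x)\le x^2\mathcal I(f*\varphi_\tau)/4$. With $\eta=1/\log(1/\tau)$, it follows that
$$\frac{h_\tau^2(x)}{x^2}\le C\min\Big(\frac1x,\frac1\tau\Big)\le Cx^{-(1-\eta)}.$$

Let the prior be either $\pi_0$ or its tilt. The noise density is unimodal and at most $1/2$. So the posterior $\pi'$ in (14) satisfies
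$$\mathbb E\|\pi'\|_\infty\le\frac1s\,\mathbb E\int\sup_{b\in\mathcal B}\mathsf f\,dy\le\frac1s\,\mathbb E\prod_{i<m}(1+s|g_i|)\le C.$$
For $V'\sim\ell$, we have $\lambda_\ell^\pm(V')\ge|g_m|\Upsilon^\pm/\|\pi'\|_\infty$. Here $\Upsilon^-=F_\ell(V')$ and $\Upsilon^+=1-\Upsilon^-$ are uniform on $(0,1)$ and independent of $(g_m,\pi')$. Both $|g_m|^{-(1-\eta)}$ and $(\Upsilon^\pm)^{-(1-\eta)}$ have mean at most $C/\eta$. So (13) and (14) give
$$\mathbb E\,\mathcal I(p_G)\le C\log^2(1/\tau).\tag{19}$$

Let $P_\theta^\tau$ be the law of one column's data with this noise. By (19) and the first inequality of (15), neighboring $\theta,\theta'$ give laws $P_\theta^\tau,P_{\theta'}^\tau$ at Hellinger distance at most $Ca\log(1/\tau)$.

It remains to remove the added noise. The law $P_\theta^{\sqrt2\tau}$ is a mixture of shifts of $P_\theta^\tau$ by $N(0,\tau^2I_m)$ vectors. By convexity and (19), the distance between these two laws is at most $C\tau\log(1/\tau)$. Summing over the scales $2^{-i/2}\tau$, $i\ge1$, bounds the distance from $P_\theta^0$ to $P_\theta^\tau$ by $C\tau\log(1/\tau)$.

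Take $\tau=a$. Under uniform noise, the squared Hellinger distance between neighbors, over all $q$ columns, is at most $Cqa^2\log^2(1/a)$. This is at most $0.01$ for $a=c/(\sqrt q\log q)$. Assouad's argument from Section III-C completes the proof. $\blacksquare$
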